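# Short Proofs of the Limits of Sampling-Based Reachability: Inner Balls, Packings, and a Shell

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-based methods estimate the reachable set of a dynamical system from finitely many trajectory endpoints. Liu, Tabbara, Sibai, and Mallada showed that, up to logarithms, order $(e^{LT}/r)^n$ endpoints are necessary and sufficient for Hausdorff accuracy $r$. Their setting has $L$-Lipschitz dynamics and an initial set whose complement has positive reach. We give short, self-contained proofs of both bounds, with no loss in constants or parameter ranges. First, maximizing one function places every initial state in a large inner ball. Second, one packing of the initial set gives the upper bound. Third, comparing a ball with a concentric shell gives the minimax lower bound.

## 1 Introduction

Safety verification requires knowing which states a system can reach. When the reachable set is too expensive to compute, one can sample initial states, simulate them, and estimate the set from the endpoints.

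Liu et al. [1] quantified the cost of doing this in Hausdorff distance. Their main result consists of a sampling upper bound and a minimax lower bound [1, Theorems 1 and 2]. Each is proved through a chain of auxiliary results, and the upper bound also imports facts about sets of positive reach. Most of these steps disappear if one chooses the balls and the hard instances differently.

**Contributions.** We prove both bounds directly from the definitions.

1. **Geometry.** We derive the inner-ball property, which [1] quotes from the literature, by maximizing a single function.
2. **Sample complexity.** We pack balls *inside* the initial set. Their common volume bounds both their number and their probability. No local volume estimate or covering-number lemma is needed, and the constant in the logarithm improves.
3. **Unavoidability.** Our hard instances are a ball and a concentric shell. Their reach can be read off from the radii, and one inequality between measures completes the proof.

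A separate addendum shows that the density factor and the logarithm in the upper bound are also necessary.

**Closely related work.** Our lower bound keeps three ideas from [1]: a two-point comparison, the field $F(x)=Lx$, and a small hole compensated by a larger outer radius. The same authors later treated a broader family that allows corners [2]. Their upper bound there again combines local mass and covering numbers. Their hard instances have sharp tips, which the reach condition excludes, so that lower bound does not imply the one in [1]. Our upper bound is closest to the argument of Alvarado et al. [3], who use lattice cubes inside the set. Cubes cost a factor $n^{n/2}$, and their argument also quotes the inner-ball property. Appendix A credits the classical ingredients.

**Notation.** We write $|A|$, $\overline A$, and $A^c$ for volume, closure, and complement in $\mathbb R^n$. The closed ball is $\mathcal B_r(x)$, and $\omega_n:=|\mathcal B_1(0)|$. Put $d(x,A):=\inf_{a\in A}\|x-a\|$ and
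$$d_H(A,B):=\max\Big\{\sup_{a\in A}d(a,B),\ \sup_{b\in B}d(b,A)\Big\}.$$
An empty estimate has infinite error. For measures, $P\ge Q$ means $P(E)\ge Q(E)$ for all measurable $E$. This order passes to the $N$-fold products $P^N$ and $Q^N$.

## 2 Problem Formulation

We use the setting of [1]. Let $\varphi$ be the flow of $\dot x=F(x)$ on $\mathcal X\subseteq\mathbb R^n$, fix $T>0$, and put $S_T:=\varphi(T,S_0)$. The initial states $X_1,\dots,X_N$ are i.i.d. with law $P_0$. The observations are $Y_i:=\varphi(T,X_i)$, with law $P_T$. An estimator is a set-valued map $\widehat S_N=\widehat S_N(Y_1,\dots,Y_N)$ whose error events are measurable.

**Definition 1** (Reach [4]). A nonempty closed set $K$ has $\operatorname{reach}(K)\ge r_0$ if every $x$ with $d(x,K)<r_0$ has exactly one nearest point in $K$.

**Definition 2** (Problem family [1]). For $R\ge r_0>0$, $L>0$, and $\rho\in(0,1]$, a triple $(S_0,F,P_0)$ belongs to $\mathcal F_{R,L,r_0,\rho}$ if:

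1. $S_0\subseteq\mathcal X$ is open and bounded, with volume $\omega_nR^n$;
2. $\operatorname{reach}(S_0^c)\ge r_0$;
3. $F$ is $L$-Lipschitz on $\mathcal X$;
4. $P_0$ has support $\overline{S_0}$ and a density that is at least $\rho/|S_0|$ almost everywhere on $S_0$.

As in [1], trajectories from $\overline{S_0}$ are assumed to exist uniquely and stay in $\mathcal X$ up to time $T$. A lower bound needs room in $\mathcal X$, since otherwise the family can be empty. This is implicit in [1]. We take $\mathcal X=\mathbb R^n$ in the lower bounds, and Remark 1 shows that Theorem 2 needs no more room than the construction in [1].

Throughout, we abbreviate
$$\Lambda:=\left(\frac{e^{LT}R}{r}\right)^n .$$

## 3 Reachable Set Approximation with Balls and Shells

We state the one geometric fact we need, followed by the two bounds. The lower bound does not use the geometric fact.

### 3.1 Inner Balls under Positive Reach

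**Proposition 1** (Inner balls). *Let $S_0$ be bounded and open with $\operatorname{reach}(S_0^c)\ge r_0$, and let $0<a\le r_0$. Every $x\in S_0$ lies in an open ball of radius $a$ contained in $S_0$.*

*Proof.* See Appendix B.1.

### 3.2 Upper and Lower Sample Bounds

If every ball of a maximal inner packing receives a sample, then every initial state is within two ball diameters of a sample. This gives the upper bound.

**Theorem 1** (Sampling upper bound). *Let $(S_0,F,P_0)\in\mathcal F_{R,L,r_0,\rho}$, $0<r\le 4e^{LT}r_0$, and $\delta\in(0,1)$. Suppose that $\widehat S_N\supseteq\{Y_1,\dots,Y_N\}$ and*
$$N\ge\frac{4^n\Lambda}{\rho}\left[\log(4^n\Lambda)+\log\frac1\delta\right].$$
*Then $\sup_{y\in\overline{S_T}}d(y,\widehat S_N)\le r$ with probability at least $1-\delta$. If also $\sup_{z\in\widehat S_N}d(z,S_T)\le\eta$, then $d_H(S_T,\widehat S_N)\le\max\{r,\eta\}$ on the same event.*

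*Proof.* See Appendix B.2.

This contains [1, Theorem 1 and Corollary 2], which require $r\le2e^{LT}r_0$ and have $8^n\Lambda$ inside the logarithm.

For the converse, move a small amount of volume from the center of a ball to its rim. The set changes in Hausdorff distance by the radius of the hole, but a small sample is likely to miss the moved part.

**Theorem 2** (Minimax lower bound). *Let $R\ge3r_0$, $\rho\in(0,1]$, $0<r\le2^{-(n+1)/n}e^{LT}r_0$, and $\delta\in(0,\frac12)$. Suppose that*
$$N<\frac{\Lambda}{2^{n+1}}\log\frac1{2\delta}.$$
*Then every estimator satisfies $P_T^N\big(d_H(\widehat S_N,\overline{S_T})>r\big)>\delta$ on some instance in $\mathcal F_{R,L,r_0,\rho}$.*

*Proof.* See Appendix B.3.

This contains [1, Theorem 2], which requires $R\ge4r_0$. Table 1 compares the proofs.

**Table 1.** Ingredients of the proofs. Both upper bounds also use Grönwall's estimate and a union bound.

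| Step | Liu et al. [1] | This paper |
|---|---|---|
| Geometry | Opening lemma and $\lvert\partial S_0\rvert=0$, both imported | Proposition 1, proved here |
| Upper bound | Local volume bound, closure lemma, endpoint mass bound, covering-number lemma | One inner packing |
| Hard instances | Two off-center holes, two slack parameters, lemma on the reach of a union | A ball and a shell with explicit radii |
| Error probability | Induced test, reduction lemma, overlap lemma, product overlap computation | One inequality between measures |

The next result is an addendum and is not used in either theorem.

**Proposition 2** (Density and logarithmic factors). *If $R\ge4r_0$, Theorem 2 remains true under the weaker sample condition*
$$N<\frac{\Lambda}{2^{n+1}\rho}\max\left\{\log\frac1{2\delta},\ \log\frac{\Lambda}{2^{3n+2}}\right\}.$$

*Proof.* See Appendix B.4.

For $\delta\le\frac14$ and $\Lambda\ge2^{8n+4}$, each logarithm in Theorem 1 is at most twice this maximum. The two thresholds then differ by a factor of at most $8^{n+1}$, with no logarithmic gap.

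## 4 Conclusion and Future Work

Both bounds of [1] follow from elementary volume comparisons: an inner packing for sufficiency, and a ball against a shell for necessity. The best dimension-dependent constant remains to be determined.

## 5 Limitations

The results concern autonomous dynamics and i.i.d. endpoints, and do not cover adaptive sampling. The packing argument needs inner balls, so it does not cover the sets with corners treated in [2].

## Appendix

Appendix A records where the tools come from. Appendix B gives the proofs, which invoke none of the cited results.

## A Further Related Work

**Positive reach.** The statement of Proposition 1 is classical; see [5, Lemma 4.8]. For compact sets, Cuevas et al. [6, Proposition 1] deduce the corresponding fact from Federer's description of normal cones [4, Theorem 4.8]. The function we maximize is a negative multiple of Asplund's function [7]. Using an extremal ball to contradict uniqueness of nearest points is familiar from proofs of the Bunt–Motzkin theorem.

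**Random covering.** Maximal packings and union bounds are standard in support estimation; see, for example, [8]. Lew et al. [9] use random covering to approximate convex hulls of reachable sets.

**Minimax bounds.** The two-point method is due to Le Cam [10]. Obtaining a logarithm from many local alternatives is also classical [11]. For its broader family, [2] already shows that the factor $1/\rho$ is necessary.

## B Proofs

### B.1 Inner Balls

*Proof of Proposition 1.* Translate so that $x=0$, put $K:=S_0^c$, and define
$$g(c):=d(c,K)^2-\|c\|^2=\min_{p\in K}\big(\|p\|^2-2\langle c,p\rangle\big).$$
This function is continuous, positive at $0$, and nonpositive outside the bounded set $S_0$. It therefore attains a positive global maximum at some $c$. The open ball $U$ with center $c$ and radius $b:=d(c,K)$ lies in $S_0$, and it contains $0$ because $g(c)>0$.

Suppose that $b<r_0$. Then $c$ has a unique nearest point $p\in K$, and $p\ne0$ because $0\notin K$. For $t>0$, let $p_t\in K$ be a nearest point to $c-tp$. Since $\|p_t-c\|\le b+2t\|p\|$, compactness and uniqueness give $p_t\to p$ as $t\downarrow0$. Hence, for small $t>0$,
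$$g(c-tp)=\|p_t\|^2-2\langle c,p_t\rangle+2t\langle p,p_t\rangle\ \ge\ g(c)+2t\langle p,p_t\rangle\ >\ g(c).$$
This contradicts maximality. So $b\ge r_0\ge a$, and $(a/b)U\subseteq U$ is the required ball. ∎

### B.2 Sample Complexity Upper Bound

*Proof of Theorem 1.* Put $a:=e^{-LT}r/4\le r_0$ and $m:=(R/a)^n=4^n\Lambda$. Choose a maximal family of disjoint open balls of radius $a$ contained in $S_0$. Each has volume $|S_0|/m$, so there are at most $m$ of them, and each has $P_0$-mass at least $\rho/m$. The probability that one of them contains no $X_i$ is at most
$$m\,e^{-\rho N/m}\le\delta .$$

Suppose that each of them contains a sample, and let $x\in S_0$. By maximality, the ball that Proposition 1 provides for $x$ meets a member of the family. Thus $\|x-X_i\|\le4a$ for some $i$.

Since $F$ is $L$-Lipschitz, $e^{-2Lt}\|\varphi(t,x)-\varphi(t,X_i)\|^2$ has nonpositive derivative in $t$. This gives Grönwall's estimate
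$$\|\varphi(T,x)-Y_i\|\le 4a\,e^{LT}=r .$$
So $d(\cdot,\widehat S_N)\le r$ on $S_T$, and by continuity on $\overline{S_T}$. The last assertion follows from the definition of $d_H$. ∎

### B.3 Sample Complexity Lower Bound

*Proof of Theorem 2.* With $\kappa:=2^{n+1}/\Lambda$, the hypotheses on $r$ and $N$ read
$$\kappa\le(r_0/R)^n,\qquad \tfrac12e^{-\kappa N}>\delta .$$
Define $h>0$ by $(h/R)^n=1-e^{-\kappa}$. Since $0<\kappa<1$, we have $\kappa/2<1-e^{-\kappa}<\kappa$, and hence $2e^{-LT}r<h<r_0$.

*The instances.* Put $\bar R:=(R^n+h^n)^{1/n}$ and consider the ball and the shell
$$A_0:=\{\|x\|<R\},\qquad A_1:=\{h<\|x\|<\bar R\}.$$
Both have volume $\omega_nR^n$. Nearest points in their complements are unique except at the center of the ball and on the middle sphere of the shell. These exceptional points lie at distances $R$ and $(\bar R-h)/2$ from the respective complements, and both distances exceed $r_0$. So each $A_i$, with its uniform law $\mu_i$ and the field $F(x)=Lx$, is an instance in $\mathcal F_{R,L,r_0,\rho}$. In both instances, $Y_j=e^{LT}X_j$.

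*The error.* The origin lies in $A_0$ and is at distance $h$ from $A_1$. The two reachable sets are therefore at Hausdorff distance at least $e^{LT}h>2r$, and no estimate is within $r$ of both. In other words, the two failure events
$$E_i:=\Big\{(x_1,\dots,x_N):\ d_H\big(\widehat S_N(e^{LT}x_1,\dots,e^{LT}x_N),\ e^{LT}\overline{A_i}\big)>r\Big\}$$
cover the sample space.

Let $Q$ be the uniform law on $A_0\cap A_1$, and choose $i$ with $Q^N(E_i)\ge\frac12$. The intersection fills the fraction $1-(h/R)^n=e^{-\kappa}$ of $A_i$, so $\mu_i\ge e^{-\kappa}Q$. Therefore
$$\mu_i^N(E_i)\ \ge\ e^{-\kappa N}Q^N(E_i)\ \ge\ \tfrac12e^{-\kappa N}\ >\ \delta .\qquad∎$$

**Remark 1** (State domain). The proof also works with any smaller $h>2e^{-LT}r$, since this only enlarges the common fraction. It thus suffices that $\mathcal X$ contain a ball about the origin of radius greater than $(e^{nLT}R^n+2^nr^n)^{1/n}$. The construction in [1] needs the same.

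### B.4 Density and Logarithmic Factors

*Proof of Proposition 2.* Keep $\kappa=2^{n+1}/\Lambda$ and $F(x)=Lx$. The sample condition says that $\frac12e^{-\rho\kappa N}>\delta$ or $e^{\rho\kappa N}<4^{-n}/(2\kappa)$.

In the first case, repeat Appendix B.3 with $\rho(h/R)^n=1-e^{-\rho\kappa}$, which again gives $\kappa/2<(h/R)^n<\kappa$. Use the laws $\rho\mu_i+(1-\rho)Q$. They are admissible and dominate $(1-\rho(h/R)^n)Q=e^{-\rho\kappa}Q$. So one instance has failure probability at least $\frac12e^{-\rho\kappa N}>\delta$.

In the second case, put $h:=R\kappa^{1/n}\in(2e^{-LT}r,\,r_0]$ and $\bar R:=(R^n+h^n)^{1/n}$. Choose a maximal set $z_1,\dots,z_M\in\mathcal B_{R/4}(0)$ with pairwise distances greater than $h$. The balls $\mathcal B_h(z_j)$ cover $\mathcal B_{R/4}(0)$, so $M\ge4^{-n}/\kappa$. Define
$$D_j:=\{\|x\|<\bar R\}\setminus\mathcal B_h(z_j).$$
Each hole lies in $\mathcal B_{R/2}(0)$. Hence $|D_j|=\omega_nR^n$, and the two boundary spheres of $D_j$ are more than $2r_0$ apart. A point of $D_j$ at distance less than $r_0$ from $D_j^c$ is that close to only one of these spheres, and it is not that sphere's center. Its nearest point is therefore unique, so $\operatorname{reach}(D_j^c)\ge r_0$.

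Let $Q'$ be uniform on $\{R/2<\|x\|<R\}$. The laws $\nu_j:=\rho\operatorname{Unif}(D_j)+(1-\rho)Q'$ are admissible. They are all dominated by
$$\nu:=\rho(1+\kappa)\operatorname{Unif}(\mathcal B_{\bar R}(0))+(1-\rho)Q',$$
which has total mass $1+\rho\kappa$.

For $k\ne j$ we have $z_j\in D_k$ and $d(z_j,D_j)=h$, so the reachable sets are pairwise more than $2r$ apart. The sets $G_j$ of initial samples on which the estimate is $r$-accurate for instance $j$ are therefore disjoint. It follows that
$$\sum_{j=1}^M\nu_j^N(G_j)\le\sum_{j=1}^M\nu^N(G_j)\le(1+\rho\kappa)^N\le e^{\rho\kappa N}<\frac M2 .$$
Some instance thus has failure probability greater than $\frac12>\delta$. ∎
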